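# Secrecy in Cascade Networks: Sharper Bounds and Uncomputability of the Rate-Payoff Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Cuff's cascade secrecy problem, three nodes with a common secret key coordinate their actions with an i.i.d. source. An adversary reads both messages and observes noisy past actions. The known inner and outer bounds on the rate-payoff region differ by one Markov chain. For finite alphabets we improve both bounds, and show by example that neither earlier bound is tight. The new inner bound does not need the Markov chain. The new bounds give the exact region when the middle node recovers the source losslessly, the last node has a distortion constraint, and the adversary estimates the source from the messages and the past source symbols. We also prove that no algorithm approximates the region for all finite instances, so no computable formula closes the gap in general.

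## I. Introduction

This paper concerns the cascade secrecy problem of Cuff [1], which generalizes the point-to-point theory of Schieler and Cuff [2]. Satpathy and Cuff [3] solved the related problem of synthesizing a cascade channel in perfect secrecy. With less key, some information must be conceded to the adversary, and [1] gives an inner and an outer bound. The inner bound requires the conceded information to be independent of the last node's description, given a layer common to both. The outer bound has no such requirement.

We show that dependence between the two is permitted but can cost key. Each of our bounds has a second key constraint, for the last node. In an example where our bounds meet, the inner bound of [1] can require twice the optimal key rate, and the outer bound can understate it by an arbitrarily large factor. Our bounds also meet for a lossless source coding problem with disclosure of the source. Finally, we show that the general region is uncomputable.

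The inner bound combines random binning [4], [5] with the strong functional representation lemma [6]. It also passes key between blocks, a familiar device in wiretap coding (see [7]). Here the key passes to the preceding block, because the information it is made from need only stay secret until its own block begins.

Uncomputability rests on the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick [8], [9]. We also use the argument of Alon, Dinur, Friedgut and Sudakov [10] for colorings of product graphs. Undecidability or uncomputability is known for other models, including network coding [11], quantum capacity [12] and Gaussian networks [13]. The reduction in [12], like ours, attaches labels to the prefixes of tested words. Agarwal [14] used uncomputability to exclude finite-letter formulas for channels with memory.

## II. Problem Statement

The model is that of [1]. All alphabets are finite, and logarithms are to base 2.

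### A. Communication

The source $X^n$ is i.i.d. according to $P_X$, and the key $K$ is uniform. In a system with rates $(R_0,R_1,R_2)$, the key and the messages $M_1,M_2$ take at most $2^{nR_0}$, $2^{nR_1}$ and $2^{nR_2}$ values. Nodes 2 and 3 produce actions $Y_{(2)}^n$ and $Y_{(3)}^n$, and the joint law is
$$P_{X^n}\,P_K\,P_{M_1|X^n,K}\,P_{M_2,Y_{(2)}^n|M_1,K}\,P_{Y_{(3)}^n|M_2,K}.$$
We write $S=(X,Y_{(2)},Y_{(3)})$.

### B. Adversary's side information

Each $S_t$ is disclosed as $W_t=(W_{(1),t},W_{(2),t},W_{(3),t})$ through the memoryless channel
$$P_{W|S}=P_{W_{(1)}|X}\,P_{W_{(2)}|Y_{(2)}}\,P_{W_{(3)}|Y_{(3)}}.$$
The adversary chooses $Z_t$ as a function of $(M_1,M_2,W^{t-1})$.

### C. Performance and achievability

For a real-valued payoff function $\pi(s,z)$, let $\bar\pi$ be the minimum of $\mathbb E\frac1n\sum_t\pi(S_t,Z_t)$ over the adversary's strategies. The region $\mathcal C$ is the closure of the set of $(R_0,R_1,R_2,\Pi)$ for which some system with these rates has $\bar\pi\ge\Pi$.

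## III. Main Results

Call a distribution of finite-valued variables $(S,W,U_1,U_2,V_1,V_2)$ *admissible* if $X\sim P_X$, the conditional law of $W$ given all the other variables is $P_{W|S}$, and
$$X-V_1-Y_{(2)},\qquad (X,V_1,Y_{(2)})-V_2-Y_{(3)},$$
$$H(U_1,V_2|V_1)=H(U_2|U_1)=H(U_2|V_2)=0.$$
Consider the inequalities
$$
\begin{aligned}
&R_1\ge I(X;V_1),&& R_0\ge I(W;V_1|U_1),\\
&R_2\ge I(X;V_2),&& \Pi\le\min_{z(\cdot)}\mathbb E\,\pi(S,z(U_1)).
\end{aligned}\tag{1}
$$
Let $\mathcal O_0$ be the closure of the set of tuples satisfying (1) for some admissible distribution. Define $\mathcal I_0$ in the same way, with the added requirement $U_1-U_2-V_2$. Up to closure, these are the outer and inner bounds of [1].

### A. Outer bound

**Theorem 1.** Let $\mathcal O$ be the closure of the set of tuples that, for some admissible distribution, satisfy (1) and
$$R_0\ge I(W_{(1)},W_{(3)};V_2|U_2).\tag{2}$$
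Then $\mathcal C\subseteq\mathcal O$.

### B. Inner bound

**Theorem 2.** Let $\mathcal I$ be the closure of the set of tuples that, for some admissible distribution, satisfy (1) and
$$R_0\ge I(U_1,W;V_2|U_2).\tag{3}$$
Then $\mathcal I\subseteq\mathcal C$.

### C. Uncomputability

**Theorem 3.** No algorithm, given a finite instance $(P_X,P_{W|S},\pi)$ with rational entries and a rational tuple $(R_0,R_1,R_2,\Pi)$, halts exactly when the tuple lies outside $\mathcal C$. This holds even for uniform sources, deterministic disclosure channels, $R_1\ge\log|\mathcal X|$ and $R_2=0$.

In particular, no algorithm computes the distance from a given tuple to $\mathcal C$, for all such instances, to any prescribed accuracy.

### D. Interpretation and gap

The chain rule gives
$$I(W;V_1|U_1)-I(U_1,W;V_2|U_2)=I(W;V_1|U_1,V_2)-I(U_1;V_2|U_2).\tag{4}$$
Thus (3) costs nothing whenever $I(U_1;V_2|U_2)\le I(W;V_1|U_1,V_2)$, whereas [1] requires $I(U_1;V_2|U_2)=0$. It follows that
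$$\mathcal I_0\subseteq\mathcal I\subseteq\mathcal C\subseteq\mathcal O\subseteq\mathcal O_0.$$
Section V shows that the first and last inclusions can be strict in the same instance.

Conceding $U_1$ exposes key at rate $I(U_1;V_2|U_2)$. Our scheme recovers this loss by using part of $U_1$ as a pad in the preceding block. Node 3 need not know $U_1$, so the pad protects only node 2's refinement. This is why two key constraints appear.

We do not claim that $\mathcal I=\mathcal O$ in general. Consider any formula of the same kind as (1)–(3), with finitely many auxiliary variables and computable cardinality bounds. Its distributions form a compact semialgebraic set, and the distance to its region can be computed to any accuracy. By Theorem 3, neither such a formula nor a fixed multi-letter version of it equals $\mathcal C$ for all instances. The theorem does not exclude formulas with unbounded auxiliary alphabets.

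## IV. Proofs

### A. Outer bound

We extend the identification in [1] by one variable. Let $T$ be uniform on $[n]$ and independent of the system, and put $O_t=(W_{(1),t},W_{(3),t})$. Set $S=S_T$, $W=W_T$ and
$$U_1=(M_1,M_2,W^{T-1},T),\qquad U_2=(M_2,O^{T-1},T),\qquad V_i=(U_i,K).$$

Given $(M_1,M_2,K)$, the pairs $(X^n,W_{(1)}^n)$, $(Y_{(2)}^n,W_{(2)}^n)$ and $(Y_{(3)}^n,W_{(3)}^n)$ are independent. The law of the third depends only on $(M_2,K)$. Hence the distribution is admissible.

The same facts give $X_t-(M_1,M_2,K,X^{t-1})-W^{t-1}$ and $X_t-(M_2,K,X^{t-1})-O^{t-1}$. Therefore
$$
\begin{aligned}
nR_1&\ge I(X^n;M_1,M_2,K)=\sum_t I(X_t;M_1,M_2,K,X^{t-1})\ge nI(X;V_1),\\
nR_2&\ge I(X^n;M_2,K)=\sum_t I(X_t;M_2,K,X^{t-1})\ge nI(X;V_2),\\
nR_0&\ge I(W^n;K|M_1,M_2)=nI(W;V_1|U_1),\\
nR_0&\ge I(O^n;K|M_2)=nI(W_{(1)},W_{(3)};V_2|U_2).
\end{aligned}
$$
Finally, $\bar\pi=\min_{z(\cdot)}\mathbb E\,\pi(S,z(U_1))$. ∎

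### B. Inner bound

We use two known tools.

*Random binning* [4], [5]. Let $(V^n,O^n)$ be i.i.d., and hash $V^n$ to $\lfloor nr\rfloor$ bits by a uniformly random map. If $r>H(V|O)$, then $V^n$ can be recovered from the hash and $O^n$ with vanishing error probability. If $r<H(V|O)$, then the hash is asymptotically uniform and independent of $O^n$ in total variation. Both statements hold on average over the map.

*Strong functional representation* [6, Theorem 1 and (2)]. For finite-valued $(\Xi,\Phi,G)$ there is a finite-valued $\Omega$, independent of $(\Xi,G)$, such that $\Phi$ is a function of $(\Xi,G,\Omega)$ and
$$H(\Phi|G,\Omega)\le I(\Xi;\Phi|G)+\log\big(I(\Xi;\Phi|G)+1\big)+4.$$

Fix an admissible distribution and $\epsilon\in(0,1)$. Let $\bar W$ consist of $W$ and a copy of $S$ that is erased independently with probability $1-\epsilon$. Replacing $W$ by $\bar W$ changes the key bounds in (1) and (3) by $O(\epsilon)$.

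Take $N=mn$ i.i.d. copies of all the variables, arranged in $m=\lceil1/\epsilon\rceil$ blocks of length $n$. Boldface denotes a block. We let $n\to\infty$ with $\epsilon$ fixed, and "nearly" means up to vanishing total variation. We first encrypt the auxiliary sequences losslessly, and then reduce the message rates.

**Step 1: Hashing.** In each block form the following hashes.

| Hash | Input | Rate |
|---|---|---|
| $A_0$ | $\mathbf U_2$ | $H(U_2)+\epsilon$ |
| $A_1$ | $\mathbf V_2$ | $[H(V_2\mid U_1,\bar W)-\epsilon]_+$ |
| $A_1'$ | $\mathbf V_2$ | $I(U_1,\bar W;V_2\mid U_2)+2\epsilon$ |
| $A_2$ | $\mathbf U_1$ | $H(U_1\mid V_2)+\epsilon$ |
| $A_3$ | $\mathbf V_1$ | $[H(V_1\mid U_1,V_2,\bar W)-\epsilon]_+$ |
| $A_3'$ | $\mathbf V_1$ | $I(\bar W;V_1\mid U_1,V_2)+2\epsilon$ |
| $L$ | $\mathbf U_1$ | $[I(U_1;V_2\mid U_2)-2\epsilon]_+$ |

The rate of $(A_1,A_1')$ exceeds $H(V_2|U_2)$, and that of $(A_3,A_3')$ exceeds $H(V_1|U_1,V_2)$. If $L$ has positive rate, then $(A_2,L)$ has rate $H(U_1|U_2)-\epsilon$. We can therefore fix the maps so that the following hold.

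1. With vanishing error probability, $\mathbf V_2$ is recovered from $(A_0,A_1,A_1')$, then $\mathbf U_1$ from $A_2$, and then $\mathbf V_1$ from $(A_3,A_3')$.
2. $(A_1,A_3)$ is nearly independent of $(\mathbf U_1,\bar{\mathbf W})$.
3. $L$ is nearly uniform and independent of $(A_0,A_2)$.

**Step 2: Encryption.** In block $j$, apply a one-time pad of fresh key to $A_1'$. Pad $A_3'$ with the bits of $L_{j+1}$, the hash from the next block, and use fresh key for any bits that remain. Take $L_{m+1}$ from fresh key. By (4), the total key rate is
$$\max\{I(W;V_1|U_1),\ I(U_1,W;V_2|U_2)\}+O(\epsilon).$$

Let $\Psi_j$ consist of $A_0,A_1,A_2,A_3$ and the two ciphertexts of block $j$. Put $\Phi=(\Psi_1,\dots,\Psi_m)$. Let $\Phi_2$ collect $A_0$, $A_1$ and the ciphertext of $A_1'$ from all blocks. With vanishing error probability, $(\Phi_2,K)$ determines $V_2^N$. Likewise $(\Phi,K)$ determines $U_1^N$, hence all the pads, and hence $V_1^N$.

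We show by downward induction that $L_j$ is nearly uniform and independent of $\Psi_{\ge j}$. This is clear for $j=m+1$. Assume it for $j+1$. The pair $(L_{j+1},\Psi_{>j})$ is independent of block $j$ and its fresh key. So the two ciphertexts of block $j$, together with $\Psi_{>j}$, are nearly independent of the sequences in block $j$.

By property 2, $\Psi_{\ge j}$ then consists of $(A_0,A_2)$, which is a function of $\mathbf U_{1,j}$, and a part nearly independent of $(\mathbf U_{1,j},\bar{\mathbf W}_j)$. Property 3 completes the induction.

Moreover, $(\Psi_{<j},\bar{\mathbf W}_{<j})$ is a function of $L_j$ and of variables independent of blocks $j,\dots,m$ and their keys. Since $L_j$ is a function of $\mathbf U_{1,j}$, the same decomposition and the continuity of entropy give
$$I(\bar{\mathbf W}_j;\Phi,\bar{\mathbf W}_{<j}\,|\,\mathbf U_{1,j})=o(n).\tag{5}$$

**Step 3: Message rates.** Put $\Xi=(X^N,K)$. The string $\Phi_2$ has $N(H(V_2)+O(\epsilon))$ bits, and Fano's inequality gives $H(\Phi_2|\Xi)\ge NH(V_2|X)-o(N)$. The same holds for $\Phi$ and $V_1$. Thus, for large $n$,
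$$I(\Xi;\Phi_2)\le N\big(I(X;V_2)+O(\epsilon)\big),\qquad I(\Xi;\Phi)\le N\big(I(X;V_1)+O(\epsilon)\big).\tag{6}$$

Apply strong functional representation to $\Phi_2$, and then to $\Phi$ given $\Phi_2$. We obtain $\Omega$, independent of $\Xi$, such that $\Phi$ is a function of $(\Xi,\Omega)$ and
$$H(\Phi_2|\Omega)\le I(\Xi;\Phi_2)+O(\log N),\qquad H(\Phi|\Omega)\le I(\Xi;\Phi)+O(\log N).\tag{7}$$
Take $\Omega$ to be conditionally independent of all the other variables given $(\Xi,\Phi)$.

**Step 4: Payoff.** Given $\Phi$, the information that $\Omega$ carries about all the other variables is
$$I(\Omega;\Xi|\Phi)=H(\Phi|\Omega)-I(\Xi;\Phi)=O(\log N).$$
So (5) holds with $(\Phi,\Omega)$ in place of $\Phi$. Put $\mathcal E_t=(\Phi,\Omega,\bar W^{t-1})$. The erasure at time $t$ is independent of $(S_t,U_{1,t},\mathcal E_t)$. Hence, by the chain rule,
$$\epsilon\sum_{t=1}^N I(S_t;\mathcal E_t|U_{1,t})\le\sum_{t=1}^N I(\bar W_t;\mathcal E_t|U_{1,t})\le\sum_{j=1}^m I(\bar{\mathbf W}_j;\Phi,\Omega,\bar{\mathbf W}_{<j}|\mathbf U_{1,j})=o(N).$$
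By Pinsker's inequality, an adversary who sees $\mathcal E_t$ cannot push the average payoff below $\min_{z(\cdot)}\mathbb E\,\pi(S,z(U_1))-o(1)$.

Nodes 2 and 3 act by passing their decoded sequences through $P_{Y_{(2)}|V_1}$ and $P_{Y_{(3)}|V_2}$. By admissibility and property 1, this nearly reproduces the joint law just analyzed.

**Step 5: Removing $\Omega$.** Fix a large $n$ and repeat the construction independently $k$ times. Given $\Omega^k$, node 1 computes $\Phi^k$. It describes $\Phi_2^k$ using $H(\Phi_2|\Omega)+1$ bits per repetition, and the rest using $H(\Phi|\Phi_2,\Omega)+1$ bits per repetition. Node 2 forwards the first description. The probability of a description error vanishes as $k\to\infty$, and (6) and (7) give the required rates.

Suppose the descriptions are error-free and the adversary is given $(\Phi^k,\Omega^k)$. The payoff conditioned on $\Omega^k$ is then an average of $k$ bounded i.i.d. terms. By the law of large numbers, some fixed value of $\Omega^k$ has both a small error probability and a payoff close to the mean. The same value can be chosen to preserve any finite number of average distortions. Fixing it gives a valid system. Let $\epsilon\to0$. ∎

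### C. Three lemmas

The first lemma expresses secrecy through a payoff with finitely many adversary actions.

**Lemma 1.** For each value $g$ of a finite-valued variable $G$, let $q(\cdot|g)$ be a positive distribution on a finite set containing the possible values of $\Sigma$. An adversary sees $O$ and chooses a function $z$ that maps each $g$ into this set. Let $1+\eta$ be the largest attainable value of $\mathbb E[\mathbf 1\{z(G)=\Sigma\}/q(\Sigma|G)]$. Then
$$0\le\mathbb E\,\mathrm{KL}\big(P_{\Sigma|G,O}\,\|\,q(\cdot|G)\big)\le\log(1+\eta).$$
If $P_{\Sigma|G,O}=q(\cdot|G)$, then $\eta=0$.

*Proof.* We have $1+\eta=\mathbb E\max_\sigma P(\sigma|G,O)/q(\sigma|G)$. The divergence is at most the logarithm of this maximum. Apply Jensen's inequality. ∎

The second lemma adapts subgroup tests to the order of time. A *test* consists of a finite set of letters $\mathcal A$, pairs of words $(u_e,v_e)$ over $\mathcal A$ for $e\in[r]$, and a function $\alpha:\{0,1\}^r\to[0,1]\cap\mathbb Q$. For permutations $\rho=(\rho_a)_{a\in\mathcal A}$ of $[n]$, put $\rho_\emptyset=\mathrm{id}$, $\rho_{wa}=\rho_w\circ\rho_a$ and
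$$\operatorname{val}(\rho)=\frac1n\sum_{t=1}^n\alpha\Big(\big(\mathbf 1\{\rho_{u_e}(t)=\rho_{v_e}(t)\}\big)_{e\in[r]}\Big).$$
Call $t$ *forward* if $\rho_a(t)>t$ for every $a$.

**Lemma 2.** From a Turing machine one can compute a test with the following properties. If the machine halts, then for every $\delta>0$ some $\rho$ has $\operatorname{val}(\rho)\ge1-\delta$ and at least $(1-\delta)n$ forward points. If it does not halt, then $\sup_{n,\rho}\operatorname{val}(\rho)<1$.

*Proof.* A subgroup test specifies finitely many words in a free group, and a rational acceptance probability that depends on which of these words fix a point. Its sofic value is the supremum, over actions on finite sets, of the acceptance probability at a uniform point. By [8, Theorems 7.3 and 7.4], with the latter proved in [9], one can compute from a Turing machine a subgroup test whose sofic value is 1 if the machine halts and less than 1 otherwise.

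Take letters $a,a'$ for each generator $a$, and one further letter $\tau$. For a tested word $w$, let $w^+$ be $w$ with each $a^{-1}$ replaced by $a'$. The new test rejects unless all the equations
$$a\tau=\tau a,\qquad a'\tau=\tau a',\qquad aa'=\tau\tau$$
hold at the point. If they hold, it applies the original rule to the indicators of $w^+=\tau^{|w|}$.

Given an action $\sigma$ on $[k]$, order $[m]\times[k]$ lexicographically. Let $\rho_\tau$, $\rho_a$ and $\rho_{a'}$ add 1 modulo $m$ to the first coordinate, and act on the second by the identity, $\sigma_a$ and $\sigma_a^{-1}$. This preserves the value, and only a fraction $1/m$ of the points are not forward.

Conversely, suppose $\operatorname{val}(\rho)\ge1-\delta$. The displayed equations then fail on at most $\delta n$ points. Put $\sigma_a=\rho_\tau^{-1}\rho_a$. Hamming distance between permutations is invariant under composition on either side, so $\sigma_w$ agrees with $\rho_\tau^{-|w|}\rho_{w^+}$ outside $O(\delta n)$ points. Hence $\sigma$ has value $1-O(\delta)$. ∎

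The third lemma is a variant of the stability theorem in [10]. We include a proof, whose second half is a qualitative form of the Friedgut–Kalai–Naor theorem [15].

**Lemma 3.** For $J\ge3$ and $\epsilon>0$ there is $\delta>0$ with the following property. Let $\zeta_1,\dots,\zeta_n$ be uniform on $[J]$, and let finitely many further variables be uniform on finite sets of size greater than $J$, all independent. Let $Q\in[J]$ be a randomized function of these variables. Obtain $\tilde Q$ by independently replacing each variable with a uniformly chosen different value, and using fresh randomization.

If $\mathbb P(Q=\tilde Q)\le\delta$, then $\mathbb P(Q\ne\phi(\zeta_i))\le\epsilon$ for some $i$ and some permutation $\phi$ of $[J]$.

*Proof.* Treat the randomization as one more independent variable, and use the orthogonal decomposition of functions on a product space. On the component indexed by a set of variables, the replacement operator has eigenvalue $\prod(-1/(k-1))$, where $k$ runs over their alphabet sizes. The eigenvalue is 0 if the set contains the randomization. Apart from those of the single variables $\zeta_i$, all eigenvalues are at least $-1/J$.

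Write $\mathbf 1\{Q=j\}=m_j+l_j+r_j$, where $m_j$ is the mean and $l_j$ is the sum of the components of the single variables $\zeta_i$. Since $\|l_j\|^2+\|r_j\|^2=m_j-m_j^2$,
$$\mathbb P(Q=\tilde Q)\ge\sum_j\Big(m_j^2-\frac{\|l_j\|^2}{J-1}-\frac{\|r_j\|^2}{J}\Big)=\sum_j\Big(\frac{J(m_j-1/J)^2}{J-1}+\frac{\|r_j\|^2}{J(J-1)}\Big).$$
Along any sequence of instances with $\mathbb P(Q=\tilde Q)\to0$, we thus have $m_j\to1/J$ and $\|r_j\|\to0$.

Fix $j$. Write $s=m_j+l_j=m_j+\sum_i\lambda_i(\zeta_i)$, with $\mathbb E\lambda_i=0$ and $v_i=\mathbb E\lambda_i^2$. Since $|\lambda_i|\le\sqrt{Jv_i}$ and $\sum_iv_i\le1$, Hoeffding's inequality bounds each moment of $s$ uniformly. Now $s^2-s\to0$ in probability, and therefore in $L^2$. Its degree-two component is $2\sum_{i<i'}\lambda_i\lambda_{i'}$, so $\sum_{i<i'}v_iv_{i'}\to0$.

As $\sum_iv_i\to(J-1)/J^2>0$, one $v_i$ carries all but $o(1)$ of the sum. So $\mathbf 1\{Q=j\}$ is close to a function of one $\zeta_i$. Because $m_j\to1/J$, it is close to the indicator of a single value of $\zeta_i$. The events $\{Q=j\}$ are disjoint, so eventually they all use the same $i$ and distinct values. ∎

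### D. Uncomputability

Fix the test given by Lemma 2. For each integer $\ell\ge1$ we construct an instance, with region $\mathcal C_\ell$, and a tuple $\mathbf r_\ell$ such that
$$\text{the machine halts}\iff\mathbf r_\ell\in\mathcal C_\ell\ \text{ for every }\ell.\tag{8}$$
This proves Theorem 3. An algorithm as in the theorem, run in parallel on all $\ell$, would recognize the machines that do not halt.

In the construction, the key is just long enough to fill one table at each time. Some cells of that table are exempt from secrecy, but the nodes must also produce extra secret cells. They can afford these only by borrowing exempt cells from other times. The pattern of borrowing supplies the permutations.

**The instance.** Let $d\ge1$ bound the lengths of the words in the test. A *gadget* is a triple $g=(e,w,a)$ with $e\in[r]$, $|w|<d$ and $a\in\mathcal A$. Number the gadgets $1,2,\dots$ in order of nondecreasing $|w|$, and identify each with its number.

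A source symbol has independent uniform components:

- a bit $\mu$;
- a bit $\xi^e$ for each $e\in[r]$;
- a *guard* $\nu^g\in[5^g]$ for each gadget $g$.

Node 2's action includes *labels*: bits $\mu^a$ for $a\in\mathcal A$, bits $\xi^{e,w}$ for $e\in[r]$ and $1\le|w|\le d$, and symbols $\hat\nu^g\in[5^g]$. Put $\xi^{e,\emptyset}=\xi^e$, and let $D$ denote the source symbol together with the labels. For $g=(e,w,a)$ define
$$N^g=(\nu^g,\mu,\xi^{e,w}),\qquad Q^g=(\hat\nu^g,\mu^a,\xi^{e,wa}).$$
Through one fixed bijection, regard both as integers in $[J_g]$, where $J_g=4\cdot5^g$.

A *table* has a row for each gadget. Row $g$ has cells $(g,j)$ for $j\in[J_g]$, and cell $(g,j)$ holds $j\ell$ bits. A table thus holds $\kappa\ell$ bits, where $\kappa$ does not depend on $\ell$. Node 3's action is a pair of tables. Node 2's action consists of its labels and a pair of tables $(F,F')$.

The cells $(g,N^g)$ of $F$ are *exempt*, and $C$ denotes their contents. The cells $(g,Q^g)$ of $F'$ are *queried*, and $B$ denotes their contents. Let $W_{(1)}=X$, let $W_{(2)}$ consist of the labels, $F$ and $B$, and let $W_{(3)}$ be constant. Thus $W=(D,F,B)$.

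Let $\Sigma$ be the bit string formed by the non-exempt cells of $F$ and by $B$. Its length $|\Sigma|$ is a function of $D$. An action of the adversary is a function $z$ that maps $(D,C)$ to a string of that length.

Let $\hat\alpha$ be the multilinear extension of $\alpha$, evaluated at the signs $(-1)^{\xi^{e,u_e}+\xi^{e,v_e}}$, $e\in[r]$. Define
$$\pi=\hat\alpha-\ell\Big(\mathbf 1\{\text{the two nodes' table pairs differ}\}+2^{|\Sigma|}\mathbf 1\{z(D,C)=\Sigma\}-1\Big),$$
$$\mathbf r_\ell=\big(\kappa\ell,\ \lceil\log|\mathcal X|\rceil,\ 0,\ 1\big).$$

Suppose $\xi_t^{e,w}=\xi^e_{\rho_w(t)}$ for fixed permutations $\rho$. The signs at time $t$ are then independent, with means $\mathbf 1\{\rho_{u_e}(t)=\rho_{v_e}(t)\}$. In that case
$$\frac1n\sum_t\mathbb E\,\hat\alpha_t=\operatorname{val}(\rho).\tag{9}$$

**The forward implication in (8).** Take $\rho$ from Lemma 2. Let $M_1=X^n$, let $M_2$ be constant, and let the key be $n$ uniform tables $F_1,\dots,F_n$. For $g=(e,w,a)$, both nodes set row $g$ of $F'_t$ equal to row $g$ of $F_{\rho_a(t)}$. Node 2 uses the labels
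$$\mu_t^a=\mu_{\rho_a(t)},\qquad\xi_t^{e,w}=\xi^e_{\rho_w(t)},\qquad\hat\nu_t^g=\nu^g_{\rho_a(t)}.$$
Then $Q_t^g=N^g_{\rho_a(t)}$. So only exempt cells of the key are queried, each exactly once.

At a forward time $t$, the string $\Sigma_t$ consists of distinct key cells that appear in neither $W^{t-1}$ nor $C_t$. It is therefore uniform given $(X^n,W^{t-1},C_t)$, and the penalty has mean zero. At other times the penalty is at most $\ell2^{2\kappa\ell}$. By (9), $\bar\pi\ge1-\delta-\delta\ell2^{2\kappa\ell}$. Letting $\delta\to0$ gives $\mathbf r_\ell\in\mathcal C_\ell$.

**The reverse implication.** Suppose $\mathbf r_\ell\in\mathcal C_\ell$ for every $\ell$. For each $\ell$ choose a system, of block-length $n=n(\ell)$, with
$$R_0\le\kappa\ell+1,\qquad R_2\le1/\ell,\qquad\bar\pi\ge1-1/\ell.$$
Asymptotic notation now refers to $\ell\to\infty$, with constants depending only on the test. Write $A_t\approx A'_t$ if $\sum_t\mathbb P(A_t\ne A'_t)=o(n)$. This relation is preserved when both sides are reindexed by the same random permutation.

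**Step 1: Consequences of the payoff.** The term $\hat\alpha$ is bounded independently of $\ell$. Apply Lemma 1 with $G=(D_t,C_t)$ and uniform $q$. The time averages of $\eta$ and of the probability that the tables differ are both nonnegative, so both are $O(1/\ell)$. Consequently
$$\frac1n\sum_t\mathbb E\,\hat\alpha_t\ge1-o(1),\tag{10}$$
$$\sum_t\big(\mathbb E|\Sigma_t|-H(\Sigma_t|W^{t-1},D_t,C_t)\big)=O(n).\tag{11}$$

Let $E_t$ be the bitwise difference between the two nodes' table pairs. Fano's inequality gives $H(E^n)=O(n)$. Put $\Theta=(K,M_2,Y_{(3)}^n)$. Given $(K,M_2)$, node 3's actions are independent of $(X^n,Y_{(2)}^n)$. Hence $H(Y_{(3)}^n|K,M_2)\le H(E^n)$, and
$$H(\Theta)\le n\kappa\ell+O(n),\qquad I(X^n;\Theta)\le n/\ell.\tag{12}$$

Marton's inequality [16] states that a law at divergence $\gamma$ nats from an $n$-fold product law can be coupled to it with at most $\sqrt{n\gamma/2}$ expected disagreements. Apply it to $P_{X^n|\Theta=\theta}$ for each $\theta$. By (12) and Jensen's inequality, we can adjoin an i.i.d. uniform sequence $\bar X^n$, independent of $\Theta$, with $\bar X_t\approx X_t$. Denote its components by $\bar\mu_t,\bar\xi_t^e,\bar\nu_t^g$.

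**Step 2: An inequality for two runs.** Consider any two copies of the system, each with the correct law, that share the same $\Theta$. Mark the second with tildes. We claim that
$$\sum_{g,t}\mathbb E\big[Q_t^g\,\mathbf 1\{Q_t^g=\tilde Q_t^g\}\big]\le\sum_{g,t}\mathbb E\big[N_t^g\,\mathbf 1\{N_t^g=\tilde N_t^g\}\big]+O(n/\ell).\tag{13}$$

Let $\Delta=(D^n,\tilde D^n,E^n,\tilde E^n)$. The alphabet of $D$ does not depend on $\ell$, so $H(\Delta)=O(n)$. Adding $\Delta$ to the conditioning in (11) costs at most $\sum_tI(\Delta;W_t|W^{t-1})\le H(\Delta)$. So (11) holds for both copies with $\Delta$ added.

Given $\Delta$, all cell positions are fixed. Each cell of node 2's tables, in either copy, differs from the same cell of node 3's tables by a known string. We may therefore treat both copies as reading the same tables $(F_t,F'_t)$, which are functions of $\Theta$. Define:

- $\Gamma_t$, the cells of $F'_t$ queried in both copies;
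- $\Sigma_t^{(1)}$, the cells of $F_t$ exempt in the first copy but not in the second;
- $\Sigma_t^{(2)}$, the cells of $F_t$ not exempt in the first copy, together with $\Gamma_t$.

Given $\Delta$, the pair $(F^{t-1},\Gamma^{t-1})$ is a function of $W^{t-1}$, and also of $\tilde W^{t-1}$. Split $(F_t,\Gamma_t)$ into $C_t$, which contains $\Sigma_t^{(1)}$, and $\Sigma_t^{(2)}$. This gives
$$H(F_t,\Gamma_t|\Delta,F^{t-1},\Gamma^{t-1})\ge H(\Sigma_t^{(1)}|\Delta,\tilde W^{t-1},\tilde C_t)+H(\Sigma_t^{(2)}|\Delta,W^{t-1},C_t).$$

Now $\Sigma_t^{(1)}$ is a substring of $\tilde\Sigma_t$, and $\Sigma_t^{(2)}$ is a substring of $\Sigma_t$. Length minus entropy is no larger for a substring than for the whole string. Summing over $t$ and using (11),
$$H(\Theta)\ge\sum_t\mathbb E\big[|\Sigma_t^{(1)}|+|\Sigma_t^{(2)}|\big]-O(n).$$
The two lengths add up to
$$\ell\Big(\kappa-\sum_gN_t^g\,\mathbf 1\{N_t^g=\tilde N_t^g\}+\sum_gQ_t^g\,\mathbf 1\{Q_t^g=\tilde Q_t^g\}\Big).$$
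With (12), this proves (13).

**Step 3: Each gadget gives a permutation.** We prove by induction on $g$ that there is a permutation $f_g$ of $[n]$, determined by $\Theta$, with
$$Q_t^g\approx N^g_{f_g(t)}.\tag{14}$$

Let $g=(e,w,a)$ and $J=J_g$. The induction hypothesis, applied along the prefixes of $w$, gives $\xi_t^{e,w}\approx\bar\xi^e_{h(t)}$ for a permutation $h$ determined by $\Theta$. If $w$ is empty, $h$ is the identity. Thus
$$N_t^g\approx\zeta_t:=(\bar\nu_t^g,\bar\mu_t,\bar\xi^e_{h(t)}).$$
Given $\Theta$, the $\zeta_t$ and the later guards $\bar\nu_t^{g'}$, $g'>g$, are independent and uniform. Each later guard has more than $J$ values.

Construct a second copy with the same $\Theta$ as follows. Independently replace each later guard by a uniformly chosen different value. Independently pass each $\zeta_t$ through a kernel that preserves the uniform law and may depend on $(t,\Theta)$. Draw all remaining variables afresh from their conditional law given $\Theta$ and these new values.

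In (13), each earlier gadget contributes equally to both sides up to $o(n)$, because both copies satisfy (14) with the same permutation. Each later gadget contributes $o(n)$ to the right side, because its guards differ, and a nonnegative amount to the left. Hence
$$\sum_t\mathbb E\big[Q_t^g\,\mathbf 1\{Q_t^g=\tilde Q_t^g\}\big]\le\sum_i\mathbb E\big[\zeta_i\,\mathbf 1\{\zeta_i=\tilde\zeta_i\}\big]+o(n).\tag{15}$$

We use (15) twice. First let each $\tilde\zeta_i$ be uniform among the values other than $\zeta_i$. Then $\sum_t\mathbb P(Q_t^g=\tilde Q_t^g)=o(n)$. Apply Markov's inequality over $(t,\Theta)$, and then Lemma 3 conditionally on $\Theta$. This gives
$$Q_t^g\approx\phi_t(\zeta_{f(t)}),$$
where the map $f:[n]\to[n]$ and the permutations $\phi_t$ of $[J]$ are determined by $\Theta$.

Put $k_i=|f^{-1}(i)|$. Call $i$ *bad* in either of two cases.

- If $k_i\ge2$, set $x_i=1$.
- If $f^{-1}(i)=\{t\}$ and $\phi_t$ is not the identity, choose $x_i$ with $\phi_t(x_i)>x_i$.

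For the second use of (15), let $\tilde\zeta_i=\psi_i(\zeta_i)$, where $\psi_i$ is a permutation of $[J]$. If $i$ is bad, its only fixed point is $x_i$. Otherwise it has none. Then (15) becomes
$$\frac1J\,\mathbb E\sum_{i\text{ bad}}\Big(\sum_{t:f(t)=i}\phi_t(x_i)-x_i\Big)\le o(n).$$
Each bracket is at least $\max\{k_i-1,1\}\ge k_i/2$. So the expected number of $t$ with $f(t)$ bad is $o(n)$. On the other times, $f$ is injective and $\phi_t$ is the identity. Extending this injection to a permutation $f_g$ proves (14).

**Step 4: The permutations pass the test.** If $g$ and $g'$ have the same letter $a$, then (14) gives $\bar\mu_{f_g(t)}\approx\mu_t^a\approx\bar\mu_{f_{g'}(t)}$. Given $\Theta$, the two outer bits differ with probability $1/2$ whenever their indices differ. Hence $f_g(t)\approx f_{g'}(t)$.

Let $\rho_a=f_g$ for one gadget $g$ with letter $a$. By (14) and induction on $|w|$, we have $\xi_t^{e,w}\approx\bar\xi^e_{\rho_w(t)}$. Since $\rho$ is independent of $\bar X^n$, (9) and (10) give $\mathbb E\operatorname{val}(\rho)\ge1-o(1)$. By Lemma 2 the machine halts. This proves (8). ∎

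## V. Example

Let $X=(A,B,C)$. Here $A$ and $B$ are uniform bits with $\mathbb P(A\ne B)=p\in(0,1/2)$, and $C$ is independent of them and has full support on its alphabet. Let $W=X$. An action of the adversary is a function $z$ that guesses $(b,c)$ from $a$, and
$$\pi=-\frac{\mathbf 1\{z(a)=(b,c)\}}{P_{B,C|A}(b,c|a)}-\mathbf 1\{y_{(2)}\ne x\}-\mathbf 1\{y_{(3)}\ne b\}.$$
The best possible payoff is $-1$. It requires node 2 to recover $X$, node 3 to recover $B$, and the adversary to know nothing about the current symbol beyond $A$.

The least $R_0$ for which $(R_0,H(X),1,-1)$ lies in each region is as follows, where $h$ is the binary entropy function.

| Region | Least key rate |
|---|---|
| $\mathcal O_0$, the outer bound of [1] | $h(p)+H(C)$ |
| $\mathcal O$, $\mathcal C$ and $\mathcal I$ | $\max\{1,\ h(p)+H(C)\}$ |
| $\mathcal I_0$, the inner bound of [1] | $1+h(p)+H(C)$ |

For constant $C$ the three values are distinct, and the ratio of the second to the first is unbounded as $p\to0$. When $h(p)+H(C)=1$, the third is twice the second.

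### A. Justification

Take $V_1=Y_{(2)}=X$, $V_2=Y_{(3)}=B$ and $U_2$ constant. The choice $U_1=A$ attains the first value in $\mathcal O_0$ and the second in $\mathcal I$. A constant $U_1$ attains the third in $\mathcal I_0$.

For the lower bounds, consider admissible distributions that satisfy (1) for tuples converging to $(R_0,H(X),1,-1)$. Lemma 1 and Fano's inequality give
$$I(X;U_1|A)\to0,\qquad H(X|V_1)\to0,\qquad H(B|V_2)\to0.$$
Therefore
$$I(X;V_1|U_1)=H(A|U_1)+h(p)+H(C)-o(1),\tag{16}$$
which proves the first row.

For a variable $U$, put $\beta_A(U)=\mathbb E\big|\mathbb E[(-1)^A|U]\big|$, and define $\beta_B(U)$ likewise. Then $\beta_A(U)\to0$ if and only if $I(A;U)\to0$. By Pinsker's inequality, $I(B;U|A)\to0$ implies
$$\beta_B(U)=(1-2p)\beta_A(U)+o(1).\tag{17}$$
Both statements also hold with $A$ and $B$ exchanged.

We have $I(B;U_2|A)\to0$ and $I(A;U_2|B)\le I(X;V_2)-I(B;V_2)\to0$. Applying (17) in both directions gives $I(B;U_2)\to0$. Hence
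$$I(X;V_2|U_2)\ge H(B|U_2)-H(B|V_2)\to1.$$
With (2), (16) and Theorems 1 and 2, this proves the second row.

If also $U_1-U_2-V_2$, then $I(B;U_1)\le I(B;U_2)+H(B|V_2)\to0$. Applying (17) to $U_1$ gives $H(A|U_1)\to1$, and (16) proves the third row.

## VI. Lossless Reconstruction at the Middle Node

Suppose that the source alone is disclosed, without noise, so that $W=X$. Suppose also that the payoff has the form $\pi(x,z)$. Node 2 must recover the source, and node 3 is subject to a distortion measure $d(x,y_{(3)})$.

Call $(R_0,R_1,R_2,D,\Pi)$ *losslessly achievable* if, for every $\delta>0$, some system with rates $R_i+\delta$ satisfies
$$\bar\pi\ge\Pi-\delta,\qquad\frac1n\sum_t\mathbb P(Y_{(2),t}\ne X_t)\le\delta,\qquad\frac1n\sum_t\mathbb E\,d(X_t,Y_{(3),t})\le D+\delta.$$

### A. Optimal region

**Theorem 4.** For $W=X$ and a payoff $\pi(x,z)$, the set of losslessly achievable tuples is the closure of the set of tuples satisfying
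$$
\begin{aligned}
&R_0\ge\max\{H(X|U_1),\ I(X;Y_{(3)}|U_2)\},\\
&R_1\ge H(X),\qquad R_2\ge I(X;U_2,Y_{(3)}),\\
&D\ge\mathbb E\,d(X,Y_{(3)}),\qquad\Pi\le\min_{z(\cdot)}\mathbb E\,\pi(X,z(U_1))
\end{aligned}
$$
for some $P_{U_1,U_2,Y_{(3)}|X}$ with $H(U_2|U_1)=0$.

The bound $R_0\ge H(X|U_1)$ is the point-to-point condition of [2, Corollary 3]. The second key bound is the cost of the cascade.

### B. Proof of Theorem 4

For the converse, use the variables of Section IV-A. They satisfy $\mathbb E\,d(X,Y_{(3)})\le D+\delta$ and $\mathbb P(Y_{(2)}\ne X)\le\delta$. Since $X-V_1-Y_{(2)}$, Fano's inequality gives $H(X|V_1)\to0$ as $\delta\to0$. Thus (1) gives the bounds $H(X)$ and $H(X|U_1)$, up to vanishing terms. The chain $X-V_2-(U_2,Y_{(3)})$ gives
$$I(X;V_2)\ge I(X;U_2,Y_{(3)}),\qquad I(X;V_2|U_2)\ge I(X;Y_{(3)}|U_2).$$
The remaining bounds now follow from (1) and (2).

For achievability, note that the stated bounds depend only on the marginals $P_{X,U_1,U_2}$ and $P_{X,U_2,Y_{(3)}}$. We may therefore assume $U_1-(X,U_2)-Y_{(3)}$. Set
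$$Y_{(2)}=X,\qquad V_2=(U_2,Y_{(3)}),\qquad V_1=(X,U_1,Y_{(3)}).$$
This distribution is admissible, and
$$I(W;V_1|U_1)=H(X|U_1),\qquad I(U_1,W;V_2|U_2)=I(X;Y_{(3)}|U_2).$$
The scheme of Theorem 2 attains the rates and the payoff. By Step 5 of its proof, it also meets both distortion requirements. ∎
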